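# On Sufficient Richness for Nonlinear Systems of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear systems, the number of spectral lines that an input needs to guarantee persistent excitation (PE) grows with the order of the plant. We study the nonlinear problem for quasi-periodic inputs with analytic waveform, and we count their basic, that is, rationally independent, frequencies. Consider all output accessible systems whose dynamics and regressors are built from sums, products, and arbitrary smooth functions of at most $d\ge1$ variables. We prove that a single input with $d+1$ basic frequencies gives PE along every bounded solution of all these systems, whatever their order, and that no input with $d$ basic frequencies does. The threshold is the same in continuous and discrete time. The input has infinitely many spectral lines, which can be confined to any frequency band, and it also works as a dither under any dynamic feedback of the same class. For accessible smooth systems with $n$ states, $m$ inputs, nondegenerate regressors, and no further structure, the exact threshold is $n+m$. In continuous time, explicit finite multisines with $d+1$ and $n+m$ basic frequencies suffice for classes of bounded complexity.

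**Index Terms.** Persistent excitation, sufficient richness, nonlinear systems, adaptive control, universal inputs, superpositions.

## I. Introduction

Since the early days of system identification [1], the richness of a probing signal has been measured against the order of the plant. A stationary scalar input makes the state of a stable, reachable linear system of order $n$ persistently exciting (PE) exactly when its spectrum contains at least $n$ points [2]. PE of a regressor in turn gives uniform exponential convergence of the standard estimators [3]. An input that produces PE is called sufficiently rich (SR).

Nonlinear plants generate integer combinations of the frequencies they receive. It is therefore natural to count the *basic* frequencies of the input, of which its spectral lines are integer combinations. Their number is the number of independent oscillators in the signal generator. We ask how many oscillators are needed to excite every plant in a class. The related results fall into two groups.

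*1) Linear systems:* Sufficient conditions for several inputs go back to [4], and Willems' lemma [5] is their finite-time counterpart. Its hypothesis is also necessary if the input has to work for all controllable systems [6]. The role of the dimension of the signal generator is studied in [7].

Our starting point is the work of Borghesi, Baroncini, Carnevale, Bosso, and Notarstefano [8], which treats time shifts and time derivatives together. For $n$ states and $m$ inputs, they show that the state-input pair is PE if a stack of $n+1$ shifts or derivatives of the input persistently spans $(n+1)m$ directions, and only if it spans $n+m$. For the state alone, the two numbers are $nm$ and $n$. They propose their framework as a step toward nonlinear systems.

*2) Nonlinear systems:* Excitation conditions are available for particular model structures [9], [10], [11] and for autonomous systems [12]. Independent random inputs and disturbances excite analytic regressors in a probabilistic sense [13]. For a fixed identifiable analytic model, almost every input is informative [14], but the exceptional set depends on the model.

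The closest results in spirit concern universal inputs [15], [16]. A single smooth input distinguishes all distinguishable states of all analytic continuous-time systems, and no analytic input does [17]. These results neither give PE uniformly in time nor determine the size of a generator.

### Contribution

We find the exact number of basic frequencies, for inputs with analytic waveform and along bounded solutions. It is governed by the *arity* of the system, the number of variables on which its individual nonlinearities depend.

**(i)** For output accessible smooth systems of arity at most $d\ge1$, the number is $d+1$, independently of the order, of the number of inputs, and of the number of regressors (Theorem 1). Thus two oscillators suffice for models built from smooth scalar nonlinearities, even unknown ones. The same input works under any controller of arity at most $d$, and it discriminates between analytic models of arity at most $d$ and of any orders (Corollaries 1 and 2).

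**(ii)** For accessible smooth systems with nondegenerate regressors and no further structure, the number is $n+m$. For state regressors of input-affine systems it is $n$ (Theorem 2). When basic frequencies are counted, the two *necessary* numbers of [8] are therefore sufficient for all these nonlinear plants at once.

**(iii)** The inputs in (i) and (ii) have infinitely many spectral lines. In (i) this is unavoidable, because the order is unbounded. In continuous time, we give explicit finite multisines for classes of bounded complexity (Theorem 3).

The proof starts from an idea of [8]: when PE fails, a component of the input must behave as a feedback. We rule this out by counting Taylor coefficients, as Hilbert [18] and Ostrowski [19] did for superpositions of analytic functions. The difficulty is that a bounded solution may be unstable or chaotic, so there need not be a smooth steady-state response to expand. We extract a formal one from an invariant measure, by a variant of Morse's decomposition of a set into smooth pieces [20].

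Section II fixes the definitions and the problem. Section III states the results, and Section IV shows that the thresholds cannot be lowered. The remaining proofs are collected in the Appendix.

### Notation

Smooth means $C^\infty$, and $0\in\mathbb N$. The *$r$-jet* of a function at a point is the list of its Taylor coefficients of order at most $r$. A function is *flat* at a point if all its jets vanish there. We write $\mathbb T^k=\mathbb R^k/(2\pi\mathbb Z)^k$.

A subset of $\mathbb R^N$ is *thin* if it is covered by countably many smooth hypersurfaces. The zero set of a nonzero analytic function $h$ on $\mathbb R^N$ is thin, since it is covered by the sets $\{\partial^\beta h=0,\ \mathrm d\partial^\beta h\ne0\}$.

## II. Preliminaries and Problem Setup

### A. Preliminaries

We consider systems

$$
\Sigma:\qquad \delta x=f(x,u),\qquad y=\phi(x,u),
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and regressor $y\in\mathbb R^p$. Here $\delta x(t)$ is $\dot x(t)$ in continuous time (CT) and $x(t+1)$ in discrete time (DT). Statements cover both cases unless one is specified, and time integrals are read as sums in DT. The maps $f$ and $\phi$ are smooth, except that $\phi$ need only be continuous in Theorem 2 and Theorem 3 i).

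**Definition 1 (Arity).** A map has *arity at most $d$* if, near each point, its components are computed from the coordinates and from real constants by finitely many sums, products, and substitutions into smooth functions of at most $d$ variables. Each constant and each substitution counts as one *gate*. A system has arity at most $d$ if $(f,\phi)$ does.

Models given by elementary formulas have arity at most one. So do Lur'e systems with smooth scalar nonlinearities and neural state-space models with smooth activations. Networks of scalar nodes with additive smooth pairwise couplings have arity at most two.

To each smooth scalar function $h(x,u)$ we attach a countable family $\mathcal H(h)$.

- In CT, a *point* is a pair $(x,u)$. Let $L_0=\sum_j f_j\,\partial/\partial x_j$ and $L_i=\partial/\partial u_i$ for $1\le i\le m$. The family $\mathcal H(h)$ consists of all $L_{i_1}\cdots L_{i_s}h$ with $s\ge0$.
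- In DT, a *point* is a sequence $(x,u_0,u_1,\dots)$, and $x_t$ denotes the state reached from $x$ at time $t$. The family $\mathcal H(h)$ consists of the functions $h(x_t,u_t)$, $t\in\mathbb N$, and all their partial derivatives with respect to the inputs.

**Definition 2 (Output accessibility).** A point is *silent* for $h$ if every function in $\mathcal H(h)$ vanishes there. The system is *output accessible* if $z^\top\phi$ has no silent point for any $z\ne0$.

**Remark 1.** For linear systems this is output reachability. For analytic systems, $h$ vanishes along every solution that starts at the state of a silent point, whatever the input. So output accessibility is necessary for obtaining PE from every initial state.

To see this, note that by analyticity $\mathcal H(h)$ vanishes at that state for all values of the inputs. This settles DT. In CT, all time derivatives of $h$ then vanish initially under every polynomial input, so $h\equiv0$ for these inputs. Other inputs follow by approximation.

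**Definition 3 (Accessibility).** A CT system is *accessible* if the Lie algebra generated by $L_0,\dots,L_m$ has rank $n+m$ at every point. A DT system is *accessible* if each point has an *accessibility time* $t$, meaning that some $n\times n$ minor of $\partial x_t/\partial(u_0,\dots,u_{t-1})$ is not flat there as a function of the inputs.

For input-affine CT systems this is the usual rank condition. For analytic DT systems it is forward accessibility.

**Lemma 1.** *Let $\Sigma$ be accessible and $h$ smooth.*

*i) In CT, $h$ is flat at each of its silent points.*

*ii) In DT, if $t$ is an accessibility time of a point and $h(x_t,u_t)$ is flat there as a function of the inputs, then $h$ is flat at $(x_t,u_t)$.*

*In particular, $\Sigma$ is output accessible if the components of $\phi$ are analytic and linearly independent.*

See Appendix A for the proof.

### B. Persistency of Excitation and Sufficient Richness

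A signal $y$ is PE if there are $T,\alpha>0$ such that

$$
\int_t^{t+T}y(\tau)y(\tau)^\top\,\mathrm d\tau\ \ge\ \alpha I \tag{1}
$$

for all $t\ge0$. We use a uniform and robust version of the notion of richness in [8].

**Definition 4 (Sufficient richness).** An input $u$ is *SR for $\Sigma$ on a compact set $K\subset\mathbb R^n$* if there are $T,\alpha,\varepsilon>0$ with the following property. For every $t\ge0$, inequality (1) holds for every solution that, on $[t,t+T]$, stays in $K$ and is driven by an input $v$ with $|v-u|\le\varepsilon$. The input is *SR for $\Sigma$* if it is SR on every compact set.

In particular, an SR input makes $y$ PE along every bounded solution. No stability is assumed.

### C. Problem Statement

An input is *quasi-periodic with $k$ basic frequencies* if

$$
u(t)=U(\omega t),\qquad U:\mathbb T^k\to\mathbb R^m\ \text{real analytic}, \tag{2}
$$

where $\omega_1,\dots,\omega_k$ are linearly independent over $\mathbb Q$. In DT, we require this of $\omega_1,\dots,\omega_k,2\pi$. Constant inputs correspond to $k=0$.

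Given a class of systems with $m$ inputs, we seek the least $k$ for which one input of the form (2) is SR for the whole class.

## III. Main Results

### A. Free Inputs

Our richness condition involves the input alone.

**Definition 5 (Free input).** The input (2), with $k\ge1$, is *free* if for some $\theta\in\mathbb T^k$ the numbers

$$
\partial^\beta U_i(\theta)\quad\text{(CT)},\qquad\qquad \partial^\beta U_i(\theta+t\omega),\ \ t\in\mathbb N\quad\text{(DT)},
$$

with $\beta\in\mathbb N^k$ and $1\le i\le m$, are algebraically independent over $\mathbb Q$.

Independence then holds for almost every $\theta$. Indeed, each of the countably many nonzero rational polynomials in these numbers is a nonzero analytic function of $\theta$.

**Lemma 2.** *i) In CT, let $c_{i\beta}=\exp(-\sqrt{P_{i\beta}})$, where the $P_{i\beta}$ are distinct primes. Then the following input is free:*

$$
u_i(t)=\sum_{\beta\in\mathbb N^k}\frac{c_{i\beta}}{\beta!}\prod_{j=1}^k\sin^{\beta_j}(\omega_jt). \tag{3}
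$$

*ii) In CT or DT, let $\Lambda=\mathbb Z^k$. If $k\ge2$, one may instead take $\Lambda=\{\nu\in\mathbb Z^k:\nu\cdot\omega\in J\}$ for any nonempty open interval $J$. If the $a_{i\nu},b_{i\nu}$ are independent and uniform on $[-1,1]$, then*

$$
U_i(\theta)=\sum_{\nu\in\Lambda}e^{-|\nu|}\big(a_{i\nu}\cos(\nu\cdot\theta)+b_{i\nu}\sin(\nu\cdot\theta)\big)
$$

*almost surely defines a free input.*

See Appendix B for the proof.

### B. Systems of Bounded Arity

**Theorem 1 (Order-independent threshold).** *Let $d\ge1$.*

*i) Every free input with $k\ge d+1$ basic frequencies is SR for every output accessible system of arity at most $d$, whatever $n$ and $p$. More generally, it is SR on a compact set $K$ for every system of arity at most $d$ such that no $z^\top\phi$, $z\ne0$, has a silent point with state in $K$.*

*ii) For every input (2) with $k\le d$, there is an output accessible system of arity at most $d$ whose output tends to zero from every initial state. Its dynamics can be taken linear, asymptotically stable, and reachable.*

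Part i) is proved in Appendix E and part ii) in Section IV-A. The proof of i) has four steps.

1. If PE fails, some $z^\top\phi$ vanishes almost everywhere for an invariant measure of the plant coupled with the oscillators.
2. If there are no silent points, some derivative of $z^\top\phi$ gives an equation that can be solved for one input component. Differentiation does not raise the arity.
3. At a suitable phase, this equation and the dynamics have a formal power series solution in the $k$ phase variables.
4. The solved input component has about $r^k/k!$ independent Taylor coefficients up to order $r$. Each gate supplies only $O(r^d)$ numbers, and the unknown state cannot make up the difference.

The order of the plant affects how far the count must be carried, but not its outcome. We can therefore add the states of a controller at no cost.

**Corollary 1 (Closed loop).** *Let $\Sigma$ be output accessible and of arity at most $d$. Consider a controller of any finite order,*

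$$
\delta\xi=a(\xi,x,w),\qquad u=\kappa(\xi,x)+w,
$$

*where $a$ and $\kappa$ have arity at most $d$. If the dither $w$ is free with $k\ge d+1$, then $\phi(x,u)$ is PE along every bounded closed-loop solution.*

For example, take any reachable linear plant and any adaptive controller of this form written with smooth scalar functions. A free dither with two basic frequencies makes $(x,u)$ PE whenever the loop stays bounded. The same holds for every linearly independent dictionary of monomials, Gaussians, or $\tanh$ units in $(x,u)$. The gains need not converge or vary slowly.

Theorem 1 also applies when there is no parametrization at all.

**Corollary 2 (Model discrimination).** *Let two analytic systems of arity at most $d$, of any orders, be driven by the same free input with $k\ge d+1$. Suppose that their solutions $x^1,x^2$ are bounded and that $y^1(t)-y^2(t)\to0$. Then $(x^1(t),x^2(t))$ has a limit point, as $t\to\infty$, from which the two systems give the same output for every input, as long as both solutions exist.*

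Both corollaries are proved in Appendix E.

### C. Systems Without Structure

A continuous regressor is *nondegenerate* if the zero set of $z^\top\phi$ is thin for every $z\ne0$. For a state regressor $\phi(x)$, thinness is meant in $\mathbb R^n$. Analytic regressors with linearly independent components are nondegenerate.

Every smooth system has arity at most $n+m$. If PE fails for a nondegenerate regressor, the limiting motion lies on hypersurfaces, and this saves one variable.

**Theorem 2 (Threshold for given dimensions).** *Let $\Sigma$ be accessible and $\phi$ nondegenerate.*

*i) If $f$ is affine in $u$ and $\phi=\phi(x)$, then every free input with $k\ge n$ is SR for $\Sigma$.*

*ii) In general, every free input with $k\ge n+m$ is SR for $\Sigma$.*

*In each case, no input (2) with fewer basic frequencies is SR for all such systems.*

Sufficiency is proved in Appendix F, and the last assertion in Section IV-B.

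**Remark 2.** There is no conflict with the linear converse in [6], which requires $(n+1)m$ independent directions. Harmonics and intermodulation products supply those directions without additional oscillators.

### D. Finite Multisines

For a fixed system and compact set, the margin $\varepsilon$ in Definition 4 allows one to truncate the input series. In CT, one truncation serves a whole class, with no bound on the size of the nonlinearities or of their derivatives. Let $u^{[r]}$ be the input (3) restricted to $|\beta|\le r$. It has at most $(2r+1)^k$ spectral lines.

**Theorem 3 (Finite multisines for CT systems).**

*i) If $k=n+m$ and $r\ge(2n+1)(n+m)$, then $u^{[r]}$ is SR for every accessible system with $n$ states, $m$ inputs, and a nondegenerate regressor.*

*ii) Let $d\ge1$, $k=d+1$, and $r\ge\max\{ds,\ (d+1)(n+p+3q)\}$. Then $u^{[r]}$ is SR for every system with $n$ states and $p$ regressors that satisfies two conditions:*

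- *near each point, $(f,\phi)$ is computed with at most $q$ gates of at most $d$ variables;*
- *at each point and for each $z\ne0$, some $L_{i_1}\cdots L_{i_l}(z^\top\phi)$ with $l\le s$ is nonzero.*

See Appendix G for the proof. For scalar nonlinearities, the number of lines in ii) is at most quadratic in $n+p+q+s$ when $r$ is chosen minimal. We do not claim that these numbers of lines are optimal.

## IV. Counterexamples

### A. Too Few Frequencies for a Given Arity

We prove Theorem 1 ii). Let $k\le d$. Replace $\mathbb T^k$ by its quotient by the closed group of translations that leave $U_1$ invariant. The quotient is a torus of dimension $k'\le d$, and the backward orbits of the rotation are dense in it.

Consider the asymptotically stable, reachable cascade

$$
\dot x_j=-x_j+x_{j-1}\quad\text{(CT)},\qquad x_j(t+1)=x_{j-1}(t)\quad\text{(DT)},
$$

for $j=1,\dots,n$, where $x_0$ stands for the first input channel. Its steady state is $X(\omega t)$, where, respectively,

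$$
X_j(\theta)=\int_0^\infty\frac{t^{j-1}e^{-t}}{(j-1)!}\,U_1(\theta-t\omega)\,\mathrm dt,\qquad X_j(\theta)=U_1(\theta-j\omega).
$$

Suppose that $X_j(\theta)=X_j(\theta')$ for all $j\ge1$. Then $U_1(\theta-t\omega)=U_1(\theta'-t\omega)$ for all $t\ge1$. In CT this holds because the Laplace transform of the difference is flat at $1$. By density, translation by $\theta'-\theta$ leaves $U_1$ invariant, so $\theta=\theta'$.

The same argument, applied to a directional derivative of $U_1$, shows that no nonzero tangent vector is annihilated by all $\mathrm dX_j$. By compactness, $X$ embeds the torus in $\mathbb R^n$ for $n$ large enough.

Near each point of the image, $k'$ of the state coordinates form a chart of it. We can therefore cover the image by finitely many open boxes, each carrying a smooth function $\psi_l$ of $k'$ coordinates such that $\psi_l(X(\theta))=U_1(\theta)$ in that box. Choose cutoffs $\chi_l$ supported in the boxes, each a product of functions of one variable, such that at each point of the image some $\chi_l$ equals one. Set

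$$
\psi=\sum_l\chi_l\psi_l\prod_{j<l}(1-\chi_j),\qquad y=u_1-\psi(x).
$$

This system has arity at most $d$. It is output accessible because $\partial y/\partial u_1=1$. Since $\psi\circ X=U_1$, its output tends to zero from every initial state. $\square$

**Remark 3.** Some regularity of the gates is essential. By Kolmogorov's theorem [21], every continuous function on a cube is a superposition of sums and continuous functions of one variable. If continuous gates were allowed, the system above would have arity one for every $k$.

### B. Too Few Frequencies for Given Dimensions

We prove the last assertion of Theorem 2. Take any asymptotically stable, reachable linear dynamics with $n$ states and $m$ inputs. Its steady state under (2) is $X(\omega t)$, with $X$ analytic.

The image of $\mathbb T^k$ under an analytic map is a compact subanalytic set of dimension at most $k$. It is thus a finite union of analytic submanifolds of dimension at most $k$ [22]. So $X(\mathbb T^k)$ is thin if $k<n$, and $(X,U)(\mathbb T^k)$ is thin if $k<n+m$.

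The distance to this set is a nondegenerate scalar regressor that tends to zero along every solution. For a finite multisine, the coordinates are algebraically dependent, and a nonzero polynomial can replace the distance. $\square$

### C. Oscillators Without Intermodulation

The number of oscillators alone does not give Theorem 1 i). Suppose that $u_1(t)=\sum_{j=1}^kg_j(\omega_jt)$, with any $k$ and any smooth periodic waveforms $g_j$.

Let the state consist of planar rotations $\zeta_j$ with frequencies $\omega_j$. As in Section IV-A, each $g_j$ extends from the unit circle to a function $\psi_j$ of arity one. The system with output $u_1-\sum_j\psi_j(\zeta_j)$ is output accessible, has arity one, and has a bounded solution with zero output.

## V. Conclusions

For smooth output accessible systems, the number of oscillators needed to guarantee PE along bounded solutions is one more than the arity bound on the nonlinearities. For accessible systems with nondegenerate regressors and no structure, it is $n+m$. Both numbers are exact for analytic waveforms, and both are the same in continuous and discrete time.

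The constants in (1) come from compactness and are not estimated. Quantitative bounds for them, and the least number of spectral lines in Theorem 3, remain open.

## VI. Appendix

### A. Proof of Lemma 1

In CT, choose Lie brackets $Y_1,\dots,Y_{n+m}$ of the $L_i$ that form a frame near the silent point. Each $Y_{j_1}\cdots Y_{j_s}h$ is a linear combination of elements of $\mathcal H(h)$, so it vanishes at the point. The coordinate vector fields are smooth combinations of the $Y_j$. Hence $h$ is flat there.

In DT, let $\mathcal I$ be the set of smooth $\psi$ such that $\psi(x_t,u_t)$ is flat in the inputs at the given point. Let $G$ be an $n\times n$ submatrix of $\partial x_t/\partial(u_0,\dots,u_{t-1})$ whose determinant is not flat.

Take $\psi\in\mathcal I$. Differentiating in $u_t$ shows that the components of $\partial_u\psi$ are in $\mathcal I$. Differentiating in the earlier inputs shows that $\partial_x\psi(x_t,u_t)\,G$ is flat, and hence so is $(\det G)\,\partial_x\psi(x_t,u_t)$. Formal power series have no zero divisors, so the components of $\partial_x\psi$ are in $\mathcal I$. Thus all derivatives of $h$ lie in $\mathcal I$, and they vanish at $(x_t,u_t)$.

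The last assertion holds because a nonzero analytic function is nowhere flat. $\square$

### B. Proof of Lemma 2

*Part i).* Square roots of distinct primes are linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, the $c_{i\beta}$ are algebraically independent.

We have $U_i(\theta)=G_i(\sin\theta_1,\dots,\sin\theta_k)$, where $G_i(\zeta)=\sum_\beta c_{i\beta}\zeta^\beta/\beta!$ is entire. Both $\sin$ and $\arcsin$ have rational Taylor coefficients at $0$. So the $r$-jets of $U$ and $G$ at $0$ generate the same field. They have the same number of entries, so the entries of the $r$-jet of $U$ are algebraically independent.

*Part ii).* The series is analytic because its coefficients decay exponentially. Fix finitely many of the numbers in Definition 5, at $\theta=0$. It suffices to show that they depend surjectively on finitely many of the random coefficients. Conditionally on the other coefficients they then have a joint density, so any given nonzero polynomial in them is almost surely nonzero. There are only countably many rational polynomials to consider.

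If surjectivity fails, a nontrivial combination of the functionals annihilates every mode of some channel. This gives polynomials $Q_t$, finitely many and not all zero, with

$$
\sum_tQ_t(\nu)\,e^{\mathrm i t\nu\cdot\omega}=0\qquad\text{for all }\nu\in\Lambda. \tag{4}
$$

In CT only $t=0$ occurs.

For every $R$, the set $\Lambda$ contains a grid $\{\nu_0+\sum_{j=1}^kl_j\lambda_j:0\le l_j\le R\}$ with linearly independent $\lambda_j\in\mathbb Z^k$. This is clear for $\Lambda=\mathbb Z^k$. In the other case, $\nu\mapsto\nu\cdot\omega$ identifies $\mathbb Z^k$ with a dense subgroup of $\mathbb R$. Such a group is generated by its elements in any neighborhood of zero, so the $\lambda_j\cdot\omega$ can be taken arbitrarily small.

In each $l_j$, the left side of (4) satisfies a linear recurrence with nonzero characteristic roots. The order of the recurrence is bounded independently of the grid. For large $R$, identity (4) therefore extends to all of $\nu_0+\sum_j\mathbb Z\lambda_j$. In DT, the characters $e^{\mathrm i t\nu\cdot\omega}$ are distinct on the lattice $\sum_j\mathbb Z\lambda_j$. In both cases it follows that every $Q_t$ is zero, a contradiction. $\square$

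### C. Stationary Measures

Fix an input (2) with $k\ge1$. On $\mathbb R^n\times\mathbb T^k$, define

$$
V=f(x,U(\theta))\cdot\partial_x+\omega\cdot\partial_\theta\quad\text{(CT)},\qquad S(x,\theta)=\big(f(x,U(\theta)),\theta+\omega\big)\quad\text{(DT)}.
$$

A compactly supported probability measure $\mu$ is *stationary* if its $\theta$-marginal is normalized Lebesgue measure and the following invariance holds. In CT, $\int V\psi\,\mathrm d\mu=0$ for every smooth $\psi$. In DT, $S$ preserves $\mu$.

We associate with $(x,\theta)$ the point $(x,U(\theta))$ in CT, and the point $(x,U(\theta),U(\theta+\omega),\dots)$ in DT. In this way the elements of $\mathcal H(h)$ become smooth functions of $(x,\theta)$. Below, "a.e." refers to $\mu$.

**Lemma 3.** *Let $\phi$ be continuous. If $u$ is not SR on $K$, then there are a unit vector $z$ and a stationary measure on $K\times\mathbb T^k$ such that $z^\top\phi=0$ a.e.*

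*Proof.* Negate Definition 4 with $T=j$ and $\alpha=\varepsilon=1/j$. We get unit vectors $z_j$ and solutions $x^j$ in $K$, on windows of length $j$, with inputs within $1/j$ of $u$ and with $\int(z_j^\top y)^2<1/j$.

Let $\mu_j$ be the normalized occupation measure of $(x^j(\tau),\omega\tau)$ on the window. Along a subsequence, $z_j\to z$ and $\mu_j\to\mu$ weakly. Uniform continuity on compact sets gives $\int(z^\top\phi)^2\,\mathrm d\mu=0$.

Each nonconstant Fourier coefficient of the $\theta$-marginal of $\mu_j$ is $O(1/j)$, so the marginal of $\mu$ is Lebesgue measure. For smooth $\psi$, the integral $\int V\psi\,\mathrm d\mu_j$ in CT, or $\int(\psi\circ S-\psi)\,\mathrm d\mu_j$ in DT, is the sum of a boundary term and an input error, both $O(1/j)$. This gives invariance. $\square$

**Lemma 4.** *In CT, let $\mu$ be stationary and let $\psi$ be smooth on an open set $O$. Then $V\psi=0$ a.e. on $\{\psi=0\}$.*

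*Proof.* Let $\eta:\mathbb R\to\mathbb R$ be smooth and compactly supported, with $\eta'(0)=1$. Let $\chi$ be smooth and compactly supported in $O$. Stationarity, applied to $\epsilon\chi\,\eta(\psi/\epsilon)$, gives

$$
\int\chi\,\eta'(\psi/\epsilon)\,V\psi\,\mathrm d\mu=O(\epsilon).
$$

By dominated convergence, $\int_{\{\psi=0\}}\chi\,V\psi\,\mathrm d\mu=0$. Now take $\chi=\chi_0^2\,V\psi$, with $\chi_0$ an arbitrary cutoff in $O$. $\square$

The next lemma replaces the missing steady-state map.

**Lemma 5.** *Let $\mu$ be stationary, and let $E$ be a Borel subset of an open set $O$, with $\mu(E)>0$. Let $\Psi_1,\Psi_2,\dots$ be smooth on $O$ and vanish a.e. on $E$. Let $\Theta\subset\mathbb T^k$ have full measure. Then there are $(x_*,\theta_*)\in E$ with $\theta_*\in\Theta$, and a smooth germ $X$ with $X(\theta_*)=x_*$, such that every $\Psi_l(X(\theta),\theta)$ is flat at $\theta_*$.*

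*Proof.* Choose an embedded submanifold $M\subset O$ of least dimension with $\mu(E\cap M)>0$. We may assume that $M$ is covered by one chart.

Suppose that a smooth function $\psi$ on $M$ vanishes a.e. on $E\cap M$. The set $\{\psi=0,\ \mathrm d\psi\ne0\}$ is a submanifold of smaller dimension, so it meets $E$ in a null set. Hence the first derivatives of $\psi$ also vanish a.e. on $E\cap M$. By induction, all the restrictions $\Psi_l|_M$ are flat at almost every point of $E\cap M$.

By Sard's theorem, the critical values of the projection $M\to\mathbb T^k$ form a Lebesgue null set. Since the marginal of $\mu$ is Lebesgue measure, almost every point of $E\cap M$ is a regular point of the projection and lies over $\Theta$. Pick a point with all these properties. Let $\theta\mapsto(X(\theta),\theta)$ be a local section of the projection through it. $\square$

### D. The Counting Argument

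Put

$$
C_r=\binom{r+k}{k},\qquad D_r=\binom{r+k-1}{k-1},\qquad\text{so that}\quad C_r=\Big(1+\frac rk\Big)D_r. \tag{5}
$$

These are the sizes of the $r$-jets of scalar functions of $k$ and $k-1$ variables. Maps of arity at most $k-1$ are closed under composition and differentiation. We also use two consequences of the chain rule.

**(F1)** The $r$-jet of a composition is a polynomial with rational coefficients in the $r$-jets of the factors. So the $r$-jet of a map of arity at most $k-1$ lies in the field generated by the base point and by at most $D_r$ numbers for each gate.

**(F2)** If an equation $g=0$ is solved for a variable with nonzero partial derivative, then the $r$-jet of the solution lies in the field generated by the base point and the $r$-jet of $g$.

Let $\bar\mu$ be the law of $(x,U(\theta))$ under a stationary measure $\mu$. Call a smooth map on $\mathbb R^{n+m}$ *tame* if the following holds for every $s$. There are countably many maps of arity at most $k-1$, defined on open sets, such that at $\bar\mu$-almost every point the given map has the same $s$-jet as one of them. Every map of arity at most $k-1$ is tame.

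**Proposition 1.** *Let $u$ be free, $\mu$ stationary, and $f,h$ tame. If $g\in\mathcal H(h)$ vanishes a.e. on a Borel set, then so do its first derivatives with respect to the inputs and, in CT, so does $L_0g$.*

*Proof.* Let $\Theta$ be the set of phases at which the independence in Definition 5 holds. It has full measure. The main task is to show that the set $E$ where $g=0$ and a given input derivative of $g$ is nonzero is a null set. Suppose that $\mu(E)>0$.

**I) CT: a formal solution.** Relabel the inputs so that $\partial g/\partial u_1\ne0$ on $E$. The function $g$ is a polynomial in derivatives of $f$ and $h$, so it is tame. Shrink $E$, keeping its measure positive, so that on $E$ the maps $f,g$ have the same $1$-jets in $(x,u)$ as fixed maps $\tilde f,\tilde g$ of arity at most $k-1$. Then

$$
\Psi(x,\theta)=\big(\tilde g,\ f-\tilde f\big)(x,U(\theta))
$$

is smooth near $E$ and vanishes on $E$. By Lemma 4, every $V^j\Psi$ vanishes a.e. on $E$. Lemma 5 gives $(x_*,\theta_*)\in E$ with $\theta_*\in\Theta$, and a germ $X^0$, such that every $(V^j\Psi)(X^0(\theta),\theta)$ is flat at $\theta_*$.

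Use the coordinates $\theta=\theta_*+t\omega+(0,\sigma)$, with $\sigma\in\mathbb R^{k-1}$. Let $X(t,\sigma)$ solve $\partial_tX=f(X,U)$, with $X=X^0$ on $\{t=0\}$. On that hyperplane, $\partial_t^j[\Psi(X,\theta)]=(V^j\Psi)(X^0,\theta)$, which is flat at $\sigma=0$. So $\Psi(X,\theta)$ is flat at $\theta_*$. As formal power series,

$$
\partial_tX=\tilde f(X,U),\qquad \tilde g(X,U)=0.
$$

**II) CT: counting coefficients.** Write $u'=(u_2,\dots,u_m)$ and $U'=(U_2,\dots,U_m)$. Solve $\tilde g=0$ locally as $u_1=\Phi(x,u')$, and set $F(x,u')=\tilde f(x,\Phi(x,u'),u')$. Then

$$
\partial_tX=F(X,U'),\qquad U_1=\Phi(X,U'). \tag{6}
$$

Let $\mathbb F$ be the field generated over $\mathbb Q$ by:

- the $k+1$ numbers $\omega_1,\dots,\omega_k,U_1(\theta_*)$;
- the $nD_r$ entries of the $r$-jet of $X(0,\sigma)$;
- the $(m-1)C_r$ entries of the $r$-jet of $U'$;
- the $r$-jets of $\Phi$ and $F$.

The linear change of coordinates from $\theta-\theta_*$ to $(t,\sigma)$ is defined over $\mathbb Q(\omega)$. Let $j+1+|\beta|\le r$. By (6), the coefficient of $t^{j+1}\sigma^\beta$ in $X$ is a polynomial over $\mathbb F$ in coefficients of $X$ of degree at most $j$ in $t$ and of total degree less than $r$. By induction on $j$, the $r$-jet of $X$ lies in $\mathbb F$. By (6) again, so does the $r$-jet of $U_1$.

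Thus $\mathbb F$ contains the $mC_r$ algebraically independent entries of the $r$-jet of $U$. Let $\tau_r$ be the transcendence degree of the $r$-jet of $(\Phi,F)$ over $\mathbb Q(x_*,U(\theta_*))$. Comparing transcendence degrees gives

$$
C_r\le\tau_r+nD_r+k+1. \tag{7}
$$

By (F1) and (F2), $\tau_r=O(D_r)$. For large $r$, inequality (7) contradicts (5).

This proves the claim for input derivatives. The claim for $L_0g$ follows from Lemma 4 and the identity

$$
Vg=L_0g+\sum_{i=1}^m(\omega\cdot\partial_\theta U_i)\,L_ig. \tag{8}
$$

**III) DT: repeating the relation.** In DT, the formal initial state consists of $n$ unconstrained series in all $k$ variables. We compensate by using the relation $n+1$ times.

Let $g$ depend on $x,u_0,\dots,u_\ell$, and let the nonzero derivative be the one with respect to component $i$ of $u_a$. Repeated use of Poincaré's recurrence theorem gives times $0=t_0<\dots<t_n$, with $t_{j+1}>t_j+\ell$, such that $E'=\bigcap_jS^{-t_j}E$ has positive measure. Put $N=t_n+\ell$.

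By invariance, each pair $(x_t,u_t)$ has law $\bar\mu$. Let $s$ exceed the order of differentiation in $g$. Shrink $E'$, keeping its measure positive, so that for each $t\le N$ the maps $f,h$ have the same $s$-jets at $(x_t,u_t)$ as fixed maps $\tilde f_t,\tilde h_t$ of arity at most $k-1$.

Define $\tilde g_j$ by the formula for $g$, using $\tilde f_{t_j+b}$ and $\tilde h_{t_j+b}$ in place of $f$ and $h$ at step $b$. It has arity at most $k-1$. On $E'$, it has the same $1$-jet as $g$ at $(x_{t_j},u_{t_j},\dots,u_{t_j+\ell})$. Hence the functions of $(x,\theta)$

$$
x_{t+1}-\tilde f_t(x_t,u_t)\quad(t<N),\qquad \tilde g_j(x_{t_j},u_{t_j},\dots,u_{t_j+\ell})\quad(0\le j\le n)
$$

are smooth near $E'$ and vanish on $E'$.

Apply Lemma 5 to these functions. Let $X_t$ and $W_t$ be the Taylor series at $\theta_*\in\Theta$ of $x_t(X(\theta),\theta)$ and $U(\theta+t\omega)$. Then, formally,

$$
X_{t+1}=\tilde f_t(X_t,W_t),\qquad \tilde g_j(X_{t_j},W_{t_j},\dots,W_{t_j+\ell})=0. \tag{9}
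$$

**IV) DT: counting coefficients.** The $j$-th relation in (9) can be solved for component $i$ of $W_{t_j+a}$, in terms of $X_{t_j}$ and the other input components in its window. The windows are disjoint. So, moving forward in time, (9) determines these $n+1$ components from $X_0$ and the remaining $m(N+1)-(n+1)$ input components.

By (F1) and (F2), the finitely many maps $\tilde f_t,\tilde g_j$ and their base points add only $O(D_r)$ to the transcendence degree of the $r$-jets. The $r$-jets of $W_0,\dots,W_N$ have algebraically independent entries, so

$$
m(N+1)\,C_r\le nC_r+\big(m(N+1)-n-1\big)C_r+O(D_r).
$$

Thus $C_r=O(D_r)$, which contradicts (5). $\square$

### E. Proofs of Theorem 1 i) and Its Corollaries

*Theorem 1 i).* Suppose that $u$ is not SR on $K$. Take $z$ and $\mu$ from Lemma 3, and let $h=z^\top\phi$. Both $f$ and $h$ are tame, because $d\le k-1$.

We have $h=0$ a.e. In DT, invariance also gives $h(x_t,u_t)=0$ a.e. for every $t$. By Proposition 1 and induction, every function in the countable family $\mathcal H(h)$ vanishes a.e. So there is a silent point with state in $K$, contrary to the hypothesis. $\square$

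*Corollary 1.* The closed loop has arity at most $d$. It suffices to show that a silent point of the closed loop yields one of the plant.

In DT, for a fixed initial state, the map $(w_0,\dots,w_t)\mapsto(u_0,\dots,u_t)$ is a triangular diffeomorphism. It therefore preserves flatness.

In CT, write $\hat g=g(x,\kappa(\xi,x)+w)$, and let $\hat L_0,\dots,\hat L_m$ be the closed-loop vector fields. Then

$$
\widehat{L_ig}=\hat L_i\hat g\quad(i\ge1),\qquad \widehat{L_0g}=\hat L_0\hat g-\sum_{i=1}^m(\hat L_0\kappa_i)\,\hat L_i\hat g.
$$

The ideal of smooth functions generated by the closed-loop family $\mathcal H(\hat h)$ is invariant under all the $\hat L_i$. By induction it contains $\hat g$ for every $g\in\mathcal H(h)$. All these functions therefore vanish at a silent point of the closed loop. $\square$

*Corollary 2.* Consider the parallel connection with output $h=|\phi^1-\phi^2|^2$. It has arity at most $d$. Let $K_t$ be the closure of the joint trajectory after time $t$. Since the output tends to zero, the input is not SR on $K_t$. By Theorem 1 i), $K_t$ contains the state of a silent point.

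By analyticity, these are the states at which $\mathcal H(h)$ vanishes for all input values, so they form a closed set. The compact sets $K_t$ are nested, so $\bigcap_tK_t$ contains such a state. Remark 1 completes the proof. $\square$

### F. Proof of Theorem 2

Suppose that $u$ is not SR, and take $\mu$ from Lemma 3. By nondegeneracy, $\bar\mu$ is carried by a thin subset of $\mathbb R^{n+m}$ in case ii). In case i), the law of $x$ is carried by a thin subset of $\mathbb R^n$.

**I) A thin set saves one variable.** A thin subset of $\mathbb R^N$ is covered by countably many smooth graphs $\zeta_j=\psi(\zeta')$, where $\zeta'$ collects the other $N-1$ coordinates. At the points of such a graph, a smooth map $G$ has the same $s$-jet as

$$
\sum_{l=0}^s\frac{1}{l!}\,\frac{\partial^lG}{\partial\zeta_j^l}\big(\zeta',\psi(\zeta')\big)\,\big(\zeta_j-\psi(\zeta')\big)^l,
$$

and this map has arity at most $N-1$.

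In case ii), take $N=n+m\le k$. Then every smooth map is tame. In case i), take $N=n\le k$ and apply the formula to the coefficient functions. Then every smooth map that is affine in $u$ is tame.

**II) Contradiction with accessibility.** Using cutoffs, cover the thin set by countably many sets $\Gamma=\{\gamma=0,\ \mathrm d\gamma\ne0\}$, with $\gamma$ smooth and globally defined. In case i), each $\gamma$ depends on $x$ only. By step I, $f$ and every $\gamma$ are tame.

In CT, one of these sets has positive measure. By Proposition 1 and induction, almost every point of it is silent for $\gamma$. By Lemma 1, $\gamma$ is flat at such a point. This contradicts $\mathrm d\gamma\ne0$.

In DT, every point has an accessibility time. By invariance, almost surely each $(x_t,u_t)$ lies in one of the sets $\Gamma$, where in case i) we regard $\gamma$ as a function of $(x,u)$. By countability, there are $t$, $\gamma$, and a set of positive measure on which $t$ is an accessibility time and $(x_t,u_t)\in\Gamma$.

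By Proposition 1 and induction, $\gamma(x_t,u_t)$ is flat in the inputs a.e. on this set. By Lemma 1, $\gamma$ is flat at $(x_t,u_t)$, which again contradicts $\mathrm d\gamma\ne0$. $\square$

### G. Proof of Theorem 3

Truncation does not change the $r$-jet of $U$ at $0$. By Appendix B and analyticity, the $r$-jet of the truncated waveform has algebraically independent entries at almost every phase.

Suppose that $u^{[r]}$ is not SR, and take $z$ and $\mu$ from Lemma 3. Let $g$ be a smooth function such that $\{g=0,\ \partial_ug\ne0\}$ has positive measure. Steps I and II of Proposition 1 apply with $\tilde f=f$ and $\tilde g=g$, and they yield (7) for the given $r$. Indeed, the derivation of (7) uses only the independence of the $r$-jet of $U$.

In both cases $k\ge2$ and $r\ge3$, so $D_r\ge r+k-1>k+1$. By (5) and (7),

$$
\frac rk<\frac{\tau_r}{D_r}+n. \tag{10}
$$

*Case i).* The pair $(\Phi,F)$ consists of $n+1$ functions of $n+m-1=k-1$ variables. So $\tau_r\le(n+1)D_r$, and (10) contradicts $r\ge(2n+1)k$. Hence no such $g$ exists. By Lemma 4 and (8), the conclusion of Proposition 1 holds for every smooth $h$. Step II of Appendix F then gives a contradiction.

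*Case ii).* Let $g=L_{i_1}\cdots L_{i_l}(z^\top\phi)$ with $l\le s$. The $r$-jets of $f$ and $g$ lie in the field generated by the base point, by $z$, and by the $(r+s)$-jets of the gates. Since $r\ge ds$,

$$
\frac{D_{r+s}}{D_r}=\prod_{j=1}^d\Big(1+\frac{s}{r+j}\Big)\le\Big(1+\frac1d\Big)^d<3.
$$

By (F1) and (F2), $\tau_r\le qD_{r+s}+p\le(3q+p)D_r$. Then (10) contradicts $r\ge k(n+p+3q)$. So $\{g=0,\ \partial_ug\ne0\}$ is null for each such $g$.

Start from $z^\top\phi=0$ a.e., and apply this fact, Lemma 4, and (8) repeatedly. All the functions $L_{i_1}\cdots L_{i_l}(z^\top\phi)$ with $l\le s$ vanish a.e., contrary to the hypothesis. $\square$
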